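# Convergence of Actor-Critic Methods When Depth Is Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for deep actor-critic methods typically require a network so wide that it is almost linear in its weights. We remove this requirement for networks that devote one layer to each Bellman backup. If each layer can be trained on its own, then on-policy TD(0), backpropagated through all layers at once, converges from every initialization in time polynomial in the depth. We apply this to finite-horizon MDPs in which each state can be reached by some policy with inverse-polynomial probability. There, a single-loop actor-critic method learns in polynomial time one network that is near-optimal for all reward functions. The functions it learns can require exponential size with one hidden layer, or with an almost linear network of any depth. Unless $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$, they are also beyond polynomial-size networks of polylogarithmic depth. On the same network, gradient descent with exact value targets can be trapped.

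## 1 Introduction

*Actor-Critic (AC)* methods improve a policy using a value estimate that is learned at the same time by *Temporal Differences (TD)*. In applications, both are deep networks. Depth is a natural choice, since a value function is a composition of many Bellman backups and can be much harder to represent than the dynamics (Dong et al. (2020); Feng & Zhong (2024)). But TD with a nonlinear model can diverge (Tsitsiklis & Van Roy (1997)), and it is unclear whether AC can train a network whose depth is actually needed.

Neural AC was analyzed with one hidden layer in Wang et al. (2019); Cayci et al. (2022), and with several layers and inner loops in Fu et al. (2021); Gaur et al. (2024). Our starting point is Tian et al. (2023), which treats a single-loop method at any fixed depth. In that work the width $m$ makes the Hessian of the critic $\tilde O(m^{-1/2})$, so the critic behaves like a linear model. Feature learning under TD has been studied for two-layer mean-field networks (Zhang et al. (2020); Settai et al. (2026)); see also Li et al. (2026).

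In supervised learning, training is known to separate depth three from depth two (Safran & Lee (2022)) and logarithmic from constant depth (Ren et al. (2026)). Daniely (2026) learns deeper hierarchies by training one layer at a time, with labels at every level.

Table 1: Guarantees for neural AC.

| Reference | Algorithm | Depth | Network | Initialization |
| --- | --- | --- | --- | --- |
| Wang et al. (2019); Cayci et al. (2022) | Inner loops | One hidden layer | Almost linear | Random |
| Fu et al. (2021); Gaur et al. (2024) | Inner loops | Multi-layer | Almost linear | Random |
| Tian et al. (2023) | Single-loop | Any constant | Almost linear | Random |
| This paper | Single-loop | Polynomial | Nonlinear, one layer per backup | Arbitrary |

Our main contribution is a theorem that reduces end-to-end TD training of a deep network to the training of one layer, at a cost polynomial in the depth. It gives, to our knowledge, the first algorithmic depth separation for AC.

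The networks we study follow the design of value iteration networks and related architectures (Tamar et al. (2016); Silver et al. (2017); Farquhar et al. (2018)). The closest theory we know is Gehring et al. (2021), which treats gradient descent for a linear parameterization of this kind. If gradients were stopped after one layer, our critic would perform the regressions of Farahmand (2018); Ayoub et al. (2020). We analyze the usual update, in which each TD error changes every layer that contributed to the prediction.

The proof builds on the "gradient splitting" property of on-policy TD (Ollivier (2018); Liu & Olshevsky (2021)). Tian et al. (2023) apply it approximately to the whole network. We show that it applies to the layers of the first $j$ time steps, however wrong the other layers are. These layers then converge in the order $j=1,2,\dots$, although the algorithm has no schedule.

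## 2 Preliminaries

We first describe a general class of critics, and then a specific AC method. The norm $\|\cdot\|$ is Euclidean on weights and is the operator norm on derivatives.

### 2.1 Episodes and TD Learning

Episode $t=0,1,\dots$ produces a Markov chain $z_1,\dots,z_H$ with rewards $r_h(z_h)$. The critic consists of functions $Q_h(z;w)$, with $Q_{H+1}=0$. Its weights $w=(w_1,\dots,w_H)$ lie in a product $W=W_1\times\dots\times W_H$ of compact convex sets. We call $w_h$ *layer $h$*.

Both the chain and the functions $Q_h$ may depend on earlier episodes, which is how an actor enters. Expectations are conditional on those episodes. The critic is updated once per episode by projected TD(0):

$$w^{t+1}=\mathbf{Proj}_W\{w^t-\alpha g_t\},\qquad g_t=\sum_{h=1}^H\big(Q_h(z_h;w^t)-r_h(z_h)-Q_{h+1}(z_{h+1};w^t)\big)\nabla Q_h(z_h;w^t).\tag{1}$$

Here $\nabla$ is the gradient in all layers. We write $\nabla_h$ and $\nabla_{>h}$ for its parts in layer $h$ and in layers $h+1,\dots,H$. The Bellman residual and the mean update are

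$$\delta_h(z;w)=Q_h(z;w)-r_h(z)-\mathbb E[Q_{h+1}(z_{h+1};w)\mid z_h=z],\qquad \bar g_t=\sum_h\mathbb E[\delta_h\nabla Q_h]\Big|_{w=w^t}.$$

### 2.2 Layered Critics

**Assumption 2.1** (Smoothness). *Each $Q_h$ is twice continuously differentiable in $w$. On $W$, the quantities $|r_h|$, $|Q_h|$, $\|\nabla Q_h\|$ and $\|\nabla^2Q_h\|$ are at most some $L\ge1$, and so is the diameter of $W$.*

The Hessian is not required to be small.

**Assumption 2.2** (One layer per backup). *$Q_h$ depends only on $w_h,\dots,w_H$. There is $w^*\in W$ such that $|\delta_h|\le\epsilon$ and $\|\nabla_{>h}\delta_h\|\le\epsilon$ at every $w\in W$ with $w_h=w_h^*$. The vector $w^*$ may depend on earlier episodes, provided it moves by at most $\alpha\epsilon$ per episode.*

Thus layer $h$ can perform one Bellman backup on whatever the remaining layers compute. In both of our applications $\epsilon=0$.

Let $\Delta^t=w^t-w^*$. For a set $I$ of layers, $\Delta_I^t$ is $\Delta^t$ with all other layers set to zero. Put $R_j^t=\|\Delta^t_{\{1,\dots,j\}}\|$ and $R_0^t=0$, and fix a target accuracy $\zeta>0$.

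**Assumption 2.3** (A single layer can be trained). *There are $\lambda\in(0,1]$ and an integer $t_0\ge0$ such that, at $w=w^t$,*

$$\mathbb E\big[\delta_j\,\langle\nabla_jQ_j,\Delta_j^t\rangle\big]\ge\lambda\|\Delta_j^t\|^2-\epsilon\tag{2}$$

*whenever $t\ge t_0$ and $R_{j-1}^{t'}\le\zeta$ for all $t'\in[t-t_0,t]$.*

Inequality (2) concerns the regression problem for layer $j$ with every other layer frozen. If $Q_j$ is affine in $w_j$, it is the usual eigenvalue condition on the features. The delay $t_0$ gives an actor time to learn to reach stage $j$.

### 2.3 Markov Decision Processes with Many Tasks

Consider an MDP with horizon $H\ge2$, state sets $S_1=\{s_1\},S_2,\dots,S_H$ and action set $A$, each of size at most $n\ge2$. Its transition probabilities $P_h(s,a)$, which are distributions on $S_{h+1}$, are unknown. The set $S_{H+1}$ consists of one terminal state.

A *task* is a reward table $c=(c_h(s,a))$ with entries in $[-1,1]$. The agent observes the task, so $z_h=(c,s_h,a_h)$. We write $V^\pi(c)$ for the expected return of a policy $\pi$ from $s_1$, and $V^*(c)$ for the optimal one.

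**Assumption 2.4** (Reachability). *Each state is visited with probability at least $\eta>0$ by some policy.*

This allows hard exploration problems. A combination lock has $\eta=1$, although the uniform policy opens it with exponentially small probability.

### 2.4 Parameterized Value Function and Policy

The network takes $c$ as input, sets $V_{H+1}=0$, and computes for $h=H,\dots,1$

$$\begin{aligned}Q_h(s,a)&=c_h(s,a)+\langle w_h(s,a),V_{h+1}\rangle,\\ \pi_h(a|s)&\propto\exp\big\{\big(c_h(s,a)+\langle\theta_h(s,a),V_{h+1}\rangle\big)/\tau\big\},\\ V_h(s)&=\textstyle\sum_a\pi_h(a|s)Q_h(s,a).\end{aligned}\tag{3}$$

This is a depth-$H$ network with hidden layers $V_h$, critic weights $w$ and actor weights $\theta$. The set $W$ requires each row $w_h(s,a)$ to be a probability vector. We allow $\tau=0$, meaning an argmax with ties broken in a fixed order.

### 2.5 Neural Actor-Critic

Start from any $w^0,\theta^0\in W$, and let $\sigma=\eta/(72H)$. In episode $t$:

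1. With probability $1/2$, draw $c$ from an arbitrary distribution of tasks of interest. Otherwise draw a *practice task*
$$c_h(s,a)=\tfrac12\mathbf 1\{(h,s,a)=\text{goal}\}+\xi_h(s),$$
where the goal is a uniformly random triple and the $\xi_h(s)$ are independent and uniform on $\{\pm\sigma\}$.
2. Compute $\pi^t$ from (3) and follow it for one episode from $s_1$.
3. Update the critic by (1), holding the policy $\pi^t$ fixed when differentiating $Q_h$.
4. Update the actor by $\theta^{t+1}=(1-\beta)\theta^t+\beta w^{t+1}$.

The policy is log-linear in the features in which the critic is linear. Step 4 is therefore the natural policy gradient step Q-NPG (Agarwal et al. (2021)) with weight decay. For $\beta=1$, $\tau=0$ and $\theta^0=w^0$, the method is Q-learning on a deep maxout network.

## 3 Our Main Results

The first theorem reduces many layers to one.

**Theorem 3.1.** *Let $\rho=\lambda/(16HL^2)$. Suppose Assumptions 2.1–2.3 hold with $\zeta\le\rho^2/2$ and $\epsilon\le\lambda\zeta^2/(192HL)$. Fix $T\ge1$ and $p\in(0,1)$, and let*

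$$0<\alpha\le\frac{\lambda\zeta^4}{2\cdot10^4H^2L^6\log(2HT^2/p)},\qquad N=\Big\lceil\frac{64L^2}{\alpha\lambda\zeta^2}\Big\rceil .$$

*From any $w^0\in W$, with probability at least $1-p$,*

$$R_j^t\le\zeta\qquad\text{for all }j\le H\text{ and all }t\text{ with }j(t_0+2N)\le t\le T.$$

After $H(t_0+2N)$ episodes, the critic is thus within $L\zeta+H\epsilon$ of the true value function. For AC we obtain global optimality.

**Theorem 3.2.** *Consider the method of Section 2.5 under Assumption 2.4. Let $0<\nu\le\eta$, $0\le\tau\le\nu/(12H\log n)$ and $\beta\in(0,1]$. There is $C=\mathrm{poly}(n,H,1/\nu)$ such that the following holds whenever $0<\alpha\le1/(C\log(2T/p))$. With probability at least $1-p$, for all $t$ with $C(1/\alpha+1/\beta)\le t\le T$ and for every task $c$,*

$$V^*(c)-V^{\pi^t}(c)\le\nu,\qquad |V_1(s_1)-V^*(c)|\le\nu,$$

*where $\pi^t$ and $V_1$ are computed by (3) from $c,w^t,\theta^t$.*

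The next theorem shows that the function $c\mapsto V^*(c)$ learned in this way needs both depth and nonlinearity.

**Theorem 3.3.** *For each $k\ge2$ there are $2^k$ MDPs with common state and action sets, $n=4$, $H=2k+1$ and $\eta=1$, and a distribution over tasks, with the following properties. "Error" means root-mean-square distance from $V^*$.*

1. *In each of these MDPs, let $f(c)=\sum_{i=1}^mb_i\psi_i(\langle v_i,c\rangle)$, where the $\psi_i$ are 1-Lipschitz and $|b_i|,|\psi_i(0)|,\|v_i\|_\infty\le\Lambda$. If $f$ has error at most $1/4$, then $m\Lambda^2\ge2^{k/4}/(448H)$.*
2. *Suppose a model with $M$ weights stays uniformly within $1/8$ of its linearization at an initial point chosen independently of the MDP. Then it can reach error $1/8$ in at most $2(M+2)$ of these MDPs.*

*There are also MDPs $U_k$ with $n=k^2$, $H=k$ and $\eta=1$ for which the following holds.*

3. *Unless $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$, no ReLU networks with rational weights, description length $\mathrm{poly}(k)$ and depth $\mathrm{polylog}(k)$ approximate $V^*$ within $1/7$ on all tasks.*

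Theorem 3.1 also applies to residual networks on continuous states. For $\ell\ge1$ and a $d\times d$ matrix $w_h$ of operator norm at most 1, let

$$F_h(x;w_h)=x+\tfrac{\ell}{H}\,w_h\tanh(x).$$

Suppose the state evolves as $x_{h+1}=F_h(x_h;w^*_h)$ from a random $x_1$ with $\|x_1\|\le\sqrt d$. The only reward is $r_H=\langle c,x_{H+1}\rangle$, where $c$ is an independent uniformly random unit vector. The critic is $Q_h(c,x;w)=\langle c,F_H\circ\dots\circ F_h(x)\rangle$.

**Theorem 3.4.** *Suppose $H\ge2\ell\sqrt d\,e^{5\ell}$ and $\mathbb E[\tanh(x_h)\tanh(x_h)^T]\succeq\lambda_0I$ for all $h$, with $\lambda_0>0$. Then Assumptions 2.1–2.3 hold with $L=H^2$, $\epsilon=t_0=0$ and $\lambda=\lambda_0e^{-4\ell}/(2dH^2)$. Hence, with high probability and from any initialization, TD recovers $w^*$ to accuracy $\zeta$ in $\mathrm{poly}(H,1/\lambda_0,1/\zeta)$ episodes.*

Finally, these results depend on bootstrapping. If the target in (1) is replaced by the observed return, the mean update becomes the gradient of the squared value error.

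**Proposition 3.5.** *There are an MDP with $n=2$, $H=22$ and $\eta=1/2$, and an initialization of (3), with the following property. Projected gradient flow on the squared value error over practice tasks has, at all times, value error greater than 1 on some task and state.*

We now compare these results with Tian et al. (2023).

- **Depth.** There, depth is a constant hidden in the bounds. Here the cost is polynomial in the depth, and Theorem 3.3 shows that the depth is used.
- **Linearization.** We need no large width, random initialization or small Hessian. By Theorem 3.3, an almost linear critic of polynomial size cannot learn the same value functions.
- **Exploration and step-sizes.** That work assumes that every policy visits every state, and it controls the actor-critic interaction by a small-gain argument. Theorem 3.2 needs only reachability and allows any $\beta\in(0,1]$.
- **Scope.** Our networks have one layer per time step, so we do not cover their fully connected critic. Our polynomials have high degree. Methods that estimate the model explicitly need far fewer samples (Jin et al. (2020)); our subject is what end-to-end TD training can achieve.

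## 4 Tools in Our Analysis

### 4.1 Gradient Splitting on the First Layers

Since $Q_h$ does not involve $w_1,\dots,w_{h-1}$, layers $1,\dots,j$ receive gradients only from the first $j$ TD errors. For $\epsilon=0$, these errors have mean zero when those layers are correct, whatever the other layers contain. We show that

$$\langle\bar g,\Delta_{\{1,\dots,j\}}\rangle\ge\tfrac\lambda2R_j^2-4HL^2R_j^3 .$$

The remainder involves only $R_j$. Monte Carlo training lacks this property, because its error at an early time step depends on the mistakes in all later layers.

### 4.2 A Cascade in Depth

Assumption 2.3 alone brings layer $j$ within about $(HL^2/\lambda)R_{j-1}$ of its target. Iterating this estimate would multiply the sampling noise by $(HL^2/\lambda)^H$. We use it only to reach the region $R_j\le\rho$. There, gradient splitting reduces the joint error of the first $j$ layers to $\zeta$ again. Every step of the induction therefore starts from the same accuracy.

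## 5 Conclusion

For networks with one layer per Bellman backup, on-policy TD trains all layers together whenever it can train each one separately. This gives a single-loop AC method that explores, reaches global optimality, and learns value functions that shallow and almost linear networks cannot represent efficiently. Our argument uses separate weights for each time step, and the case of shared weights remains open.

# A Sketch of Proof

*Step 1: The critic.* Appendix B proves two inequalities for the mean update, one for a single layer and one for the first $j$ layers. A martingale estimate turns each into a convergence statement. Alternating them proves Theorem 3.1.

*Step 2: The actor.* Appendix C shows that once the first $j-1$ layers are accurate, the actor reaches each goal at stage $j$ with probability at least $\eta/2$. This gives Assumption 2.3. Exploring forward in time is a familiar strategy (Du et al. (2019)); here it happens without being programmed.

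*Step 3: The remaining results.* Appendix D treats residual networks, and Appendix E proves the lower bounds.

# B Critic Update Analysis

## B.1 The Mean Update

Fix an episode and drop the index $t$. Put $e_h=\langle\nabla_hQ_h,\Delta_h\rangle$. Let $w'$ be $w$ with layer $h$ replaced by $w_h^*$. Since $Q_{h+1}$ does not depend on $w_h$, the functions $\delta_h$ and $Q_h$ change by the same amount between $w'$ and $w$, and so do their gradients. Assumptions 2.1 and 2.2 and Taylor's theorem give

$$|\delta_h|\le L\|\Delta_h\|+\epsilon,\qquad|\delta_h-e_h|\le\tfrac L2\|\Delta_h\|^2+\epsilon,\qquad\|\nabla_{>h}\delta_h\|\le L\|\Delta_h\|+\epsilon.\tag{4}$$

**Lemma B.1.** *If (2) holds for layer $j$, then*

$$\langle\bar g,\Delta_{\{j\}}\rangle\ge\lambda\|\Delta_j\|^2-HL(LR_{j-1}+\epsilon)\|\Delta_j\|-\epsilon .$$

*Proof.* The left side equals $\sum_{h\le j}\mathbb E[\delta_h\langle\nabla_jQ_h,\Delta_j\rangle]$. Use (2) for $h=j$, and the first bound in (4) for $h<j$. $\square$

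**Lemma B.2.** *If (2) holds for layers $1,\dots,j$ and $R=R_j\le1$, then*

$$\langle\bar g,\Delta_{\{1,\dots,j\}}\rangle\ge\tfrac\lambda2R^2-4HL^2R^3-6HL\epsilon .$$

*Proof.* Let $I=\{1,\dots,j\}$ and define

$$u_h=\langle\nabla Q_h(z_h),\Delta_I\rangle,\qquad v_h=u_h-\mathbb E[u_{h+1}\mid z_h]=\langle\nabla\delta_h(z_h),\Delta_I\rangle .$$

Then $u_h=0$ for $h>j$, and $\langle\bar g,\Delta_I\rangle=\sum_{h\le j}\mathbb E[\delta_hu_h]$. By Jensen's inequality,

$$2v_hu_h=v_h^2+u_h^2-\mathbb E[u_{h+1}\mid z_h]^2\ge v_h^2+u_h^2-\mathbb E[u_{h+1}^2\mid z_h].$$

Take expectations and sum over $h\le j$. The last two terms telescope, which gives the splitting inequality

$$\sum_{h\le j}\mathbb E[v_hu_h]\ge\frac12\sum_{h\le j}\mathbb E[v_h^2].\tag{5}$$

Next, $v_h-e_h$ is the inner product of $\nabla_{>h}\delta_h$ with the corresponding part of $\Delta_I$. By (4), $|v_h-e_h|\le LR^2+\epsilon$. Hence both $|v_h-e_h|$ and $|v_h-\delta_h|$ are at most $\Gamma=\frac32LR^2+2\epsilon$. Also $|u_h|,|e_h|\le LR$ and $|v_h|\le2LR$. Therefore

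$$\delta_hu_h\ge v_hu_h-\Gamma LR,$$

$$v_h^2=\delta_he_h+(v_h-\delta_h)e_h+v_h(v_h-e_h)\ge\delta_he_h-3\Gamma LR .$$

Combining these with (5) and (2),

$$\langle\bar g,\Delta_I\rangle\ge\frac12\sum_{h\le j}\mathbb E[\delta_he_h]-\frac52H\Gamma LR\ge\frac\lambda2R^2-\frac{H\epsilon}2-\frac{15}4HL^2R^3-5HL\epsilon.\qquad\square$$

## B.2 The Sampling Noise

Set

$$\chi=\lambda\zeta^2/32,\qquad G=3HL^2,\qquad B^2=32G^2L^2\log(2HT^2/p).$$

Then $\|g_t\|\le G$. The hypotheses of Theorem 3.1 give $6HL\epsilon\le\chi$ and $\alpha\le\chi\zeta^2/(2B^2)$. In particular, $\alpha G^2\le\chi/6$ and $4\alpha GL\le\zeta^2/4$.

**Lemma B.3.** *With probability at least $1-p$, the following holds for all sets $I$ of the form $\{j\}$ or $\{1,\dots,j\}$, all times $t_1$, and all $b_1\ge\zeta/2$ and $b_2\in[2b_1,\infty]$. Suppose that $\|\Delta_I^{t_1}\|\le b_2/2$, and that $\langle\bar g_t,\Delta_I^t\rangle\ge\chi$ at every $t\in[t_1,T]$ with $b_1\le\|\Delta^t_I\|\le b_2$. Then $\|\Delta_I^t\|\le2b_1$ for all $t\in[t_1+N,T]$.*

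*Proof.* Let $Y_t=\|\Delta_I^t\|^2$. The projection is nonexpansive on each layer, and the movement of $w^*$ changes $Y_t$ by at most $2L\alpha\epsilon\le\alpha\chi/3$. Together with $\alpha^2G^2\le\alpha\chi/6$, this gives

$$Y_{t+1}\le Y_t-2\alpha\langle\bar g_t,\Delta_I^t\rangle+\alpha M_t+\alpha\chi/2,\qquad M_t=2\langle\bar g_t-g_t,\Delta_I^t\rangle .$$

The $M_t$ are martingale differences bounded by $4GL$. Apply Azuma's inequality and a union bound over at most $2H$ sets and $T^2$ intervals. With probability at least $1-p$, every sum of $k$ consecutive $M_t$ with $t<T$ is at most

$$B\sqrt k\le\chi k/2+B^2/(2\chi).$$

Work on this event. If $\langle\bar g,\Delta_I\rangle\ge\chi$ at times $t,\dots,t+k-1$, then

$$Y_{t+k}\le Y_t-\alpha\chi k+b_1^2,\tag{6}$$

because $\alpha B^2/(2\chi)\le\zeta^2/4\le b_1^2$. Also, any single step increases $Y$ by at most $2L\alpha(G+\epsilon)\le4\alpha GL\le b_1^2$.

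Call a maximal interval of times in $[t_1,T]$ on which $Y\ge b_1^2$ a *run*. A run beginning at $t_1$ starts with $Y\le b_2^2/4$. Any other run starts with $Y\le2b_1^2$. By induction along a run, $Y$ exceeds its starting value by at most $b_1^2$. So it stays at most $b_2^2$, and (6) continues to apply.

A run beginning at $t_1$ cannot contain $t_1+N$, since (6) would give $Y_{t_1+N}\le L^2-2L^2+b_1^2<b_1^2$. On every other run, $Y\le3b_1^2$. $\square$

## B.3 Proof of Theorem 3.1

Work on the event of Lemma B.3 and put $T_j=j(t_0+2N)$. Suppose that $R_{j-1}^t\le\zeta$ on $[T_{j-1},T]$, which is trivial for $j=1$. By Assumption 2.3, inequality (2) holds for layers $1,\dots,j$ from time $T_{j-1}+t_0$ on. Note that $\rho\le1/16$, so $\zeta\le\rho/32$.

We first control layer $j$ alone. We have $HL(L\zeta+\epsilon)\le2HL^2\zeta\le\lambda\rho/16$. Whenever $\|\Delta_j^t\|\ge\rho/8$, Lemma B.1 therefore gives

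$$\langle\bar g_t,\Delta^t_{\{j\}}\rangle\ge\lambda\rho^2/128-\epsilon\ge\chi .$$

Apply Lemma B.3 with $b_1=\rho/8$ and $b_2=\infty$. At time $T_{j-1}+t_0+N$ we get $\|\Delta_j\|\le\rho/4$, and so $R_j\le\rho/2$.

We now control the first $j$ layers together. Whenever $\zeta/2\le R_j^t\le\rho$, Lemma B.2 gives

$$\langle\bar g_t,\Delta^t_{\{1,\dots,j\}}\rangle\ge\tfrac\lambda4(R_j^t)^2-\chi\ge\chi .$$

Apply Lemma B.3 from time $T_{j-1}+t_0+N$, with $b_1=\zeta/2$ and $b_2=\rho$. It gives $R_j^t\le\zeta$ on $[T_j,T]$, which completes the induction. $\square$

# C Actor Update Analysis

## C.1 Planning with Accurate Layers

**Lemma C.1.** *Fix a task, $w,\theta\in W$ and $j\le H$. Suppose that for $h<j$ every row of $w_h$ and $\theta_h$ is within $\kappa$ in $\ell_1$ of the corresponding row of $P_h$. Suppose also that $\|V_{j+1}\|_\infty\le b$ in (3). Let $J^\pi$ be the expected reward of the network's policy over the first $j$ stages, and let $J^*$ be the maximum over all policies. Then*

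$$\max\{J^*-J^\pi,\ |V_1(s_1)-J^*|\}\le4b+4H^2\kappa+H\tau\log n .$$

*Proof.* Put $\bar Q_h(s,a)=c_h(s,a)+\langle P_h(s,a),V_{h+1}\rangle$ for $h<j$, and $\bar Q_j=c_j$. Let $\kappa_h=H\kappa$ for $h<j$, and $\kappa_j=b$. All hidden values are at most $H$ in absolute value. So both $Q_h$ and the actor's scores $c_h+\langle\theta_h,V_{h+1}\rangle$ are within $\kappa_h$ of $\bar Q_h$.

The softmax average of the scores is at least their maximum minus $\tau\log n$. Hence

$$V_h(s)\ge\max_a\bar Q_h(s,a)-3\kappa_h-\tau\log n,\qquad\Big|V_h(s)-\sum_a\pi_h(a|s)\bar Q_h(s,a)\Big|\le\kappa_h .$$

Backward induction gives $V_1(s_1)\ge J^*-3\sum_h\kappa_h-H\tau\log n$ and $|V_1(s_1)-J^\pi|\le\sum_h\kappa_h$. Now use $\sum_h\kappa_h\le b+H^2\kappa$ and $J^\pi\le J^*$. $\square$

## C.2 Proof of Theorem 3.2

We apply Theorem 3.1 with $w^*=P$, $\epsilon=0$ and

$$L=H^2n^3,\quad\lambda=\frac{\eta\sigma^2}{4Hn^2},\quad\zeta=\min\Big\{\frac{\rho^2}2,\frac{\nu}{96H^2\sqrt n}\Big\},\quad t_0=\Big\lceil\frac{\log(2/\zeta)}\beta\Big\rceil .$$

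*Assumption 2.1.* With $\pi^t$ fixed, $Q_h$ is the value of $\pi^t$ in the MDP with transitions $w$. Each nonzero first or second partial derivative is a product of visitation probabilities in that MDP and one hidden value. It is therefore at most $H$ in absolute value. There are at most $Hn^3$ weights, so the stated $L$ suffices.

*Assumption 2.2.* The episode follows the policy used in (3). Thus, for all $w$,

$$\delta_h(c,s,a)=\langle w_h(s,a)-P_h(s,a),V_{h+1}\rangle=\langle\nabla_hQ_h,\Delta_h\rangle .\tag{7}$$

This vanishes identically when $w_h=P_h$, whatever the actor does.

*Assumption 2.3.* The case $j=H$ is trivial, because $W_H$ is a single point. Let $j<H$, and suppose $R_{j-1}\le\zeta$ on $[t-t_0,t]$. By step 4 of the algorithm, each row of $\theta_h^t$ with $h<j$ is within Euclidean distance $\zeta+2(1-\beta)^{t_0}\le2\zeta$ of its target. So Lemma C.1 applies with $\kappa=2\sqrt n\zeta$, for which $4H^2\kappa\le\nu/12$.

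Consider a practice task with goal $(j,s,a)$ and any $\xi$. Let $q$ be the probability that $\pi^t$ hits the goal. The rewards after stage $j$ are at most $\sigma$ in absolute value, so we may take $b=H\sigma$. We also have $J^*\ge\eta/2-H\sigma$ and $J^\pi\le q/2+H\sigma$. Lemma C.1 gives

$$q/2\ge\eta/2-6H\sigma-4H^2\kappa-H\tau\log n\ge\eta/4 .$$

Adding a constant to all scores at a state does not change the policy there. Hence $V_{j+1}$ equals $\xi_{j+1}$ plus a vector independent of $\xi_{j+1}$, and

$$\mathbb E_\xi\langle\Delta_j(s,a),V_{j+1}\rangle^2\ge\sigma^2\|\Delta_j(s,a)\|^2 .$$

By (7), the left side of (2) is $\mathbb E[\delta_j^2]$, so we may discard episodes in bounding it from below. Keep only practice episodes that hit a goal at stage $j$. Each goal is drawn with probability at least $1/(2Hn^2)$, and $q\ge\eta/2$ for every $\xi$. Therefore

$$\mathbb E[\delta_j^2]\ge\frac1{2Hn^2}\cdot\frac\eta2\cdot\sigma^2\sum_{s,a}\|\Delta_j(s,a)\|^2=\lambda\|\Delta_j\|^2 .$$

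*Conclusion.* Theorem 3.1 gives $R_H^t\le\zeta$ from time $H(t_0+2N)$ on. After $t_0$ more episodes, Lemma C.1 applies to every task with $j=H$ and $b=0$. Both errors are then at most $\nu/6$. The quantities $L$, $1/\lambda$ and $1/\zeta$ are polynomial in $n,H,1/\nu$, which gives the stated $C$. $\square$

# D Residual Networks

*Proof of Theorem 3.4.* Let $\Psi=F_H\circ\dots\circ F_{h+1}$, with any weights in $W$. Each block has a Jacobian with singular values in $[1-\ell/H,1+\ell/H]$, and a second derivative of norm at most $\ell/H$. By the chain rule, $D\Psi$ has singular values in $[e^{-2\ell},e^\ell]$, and $\|D^2\Psi\|\le\ell e^{2\ell}\le e^{3\ell}$.

Differentiate the forward recursion along a unit direction in weight space. The first derivative of the output has norm at most $\ell\sqrt d\,e^\ell$, and the second at most $3\ell^3d\,e^{3\ell}$. Values and rewards are at most $(1+\ell)\sqrt d$, and the diameter of $W$ is at most $2\sqrt{dH}$. Each of these is at most $H^2$, which gives Assumption 2.1.

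Put $y=F_h(x_h;w_h)$ and $y^*=x_{h+1}$, so that $y-y^*=\frac\ell H\Delta_h\tanh(x_h)$. Then

$$\delta_h=\langle c,\Psi(y)-\Psi(y^*)\rangle,\qquad\langle\nabla_hQ_h,\Delta_h\rangle=\langle c,v\rangle,\qquad v=D\Psi(y)(y-y^*).$$

The first identity gives Assumption 2.2. Since $\|y-y^*\|\le2\ell\sqrt d/H\le e^{-5\ell}$, Taylor's theorem gives

$$\|\Psi(y)-\Psi(y^*)-v\|\le\tfrac12e^{-2\ell}\|y-y^*\|\le\tfrac12\|v\| .$$

Using $\mathbb E[cc^T]=I/d$, the left side of (2) is at least

$$\frac{\mathbb E\|v\|^2}{2d}\ge\frac{e^{-4\ell}\ell^2}{2dH^2}\,\mathbb E\|\Delta_h\tanh(x_h)\|^2\ge\lambda\|\Delta_h\|^2 .$$

Finally, $d$ and $e^\ell$ are at most $H^2$, so all bounds in Theorem 3.1 are polynomial. $\square$

# E Lower Bounds

## E.1 Proof of Theorem 3.3

For $\omega\in\{0,1\}^k$, define a deterministic MDP with actions $\{0,1\}$. At stage $2i-1$ the state is a bit $q$, initially 0, and action $a$ leads to $(q,a\oplus\omega_i)$. At stage $2i$, action $a$ leads from $(q,q')$ to $q\oplus q'a$. We keep only reachable states, and these do not depend on $\omega$.

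For uniformly random $x,y\in\{0,1\}^k$, the task pays

- $-\mathbf 1\{a\ne x_i\}$ at stage $2i-1$,
- $-\mathbf 1\{a\ne y_i\}$ at stage $2i$,
- $q$ at the last stage.

Any penalty makes the return nonpositive. So $V^*=\langle x\oplus\omega,y\rangle\bmod2$. Put $\phi_\omega=1-2V^*=(-1)^{\langle x\oplus\omega,y\rangle}$.

*Part 1.* We use the correlation method of Hajnal et al. (1993). The Hadamard matrix has norm $2^{k/2}$, so

$$|\mathbb E[\phi_\omega f_1(x)f_2(y)]|\le2^{-k/2}\|f_1\|_\infty\|f_2\|_\infty .$$

The task has at most $8H$ entries, each depending on at most one bit. Thus $\langle v_i,c\rangle=A_1(x)+A_2(y)$ with $|A_1|,|A_2|\le D=8H\Lambda$. On $[-2D,2D]$ we have $|\psi_i|\le3D$.

Cut $[-D,D]$ into $J=\lceil2^{k/4}\rceil$ equal intervals, and round $A_1(x)$ to the midpoint of its interval. This changes the neuron by at most $D/J$ and turns it into a sum of $J$ products $f_1(x)f_2(y)$, each bounded by $3D$. Its correlation with $\phi_\omega$ is therefore at most

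$$D/J+3DJ\,2^{-k/2}\le7D\,2^{-k/4}.$$

Hence $|\mathbb E[\phi_\omega f]|\le56Hm\Lambda^22^{-k/4}$. On the other hand, $\mathbb E[\phi_\omega V^*]=(2^{-k}-1)/2$. Error at most $1/4$ thus forces $|\mathbb E[\phi_\omega f]|\ge1/8$, and the bound follows.

*Part 2.* This is the standard dimension argument for parities (see, e.g., Daniely & Malach (2020)). Let $\Pi$ be the orthogonal projection onto the span of the constant function, the initial model and its $M$ partial derivatives. The $\phi_\omega$ are orthonormal, so $\sum_\omega\|\Pi\phi_\omega\|_{L^2}^2\le M+2$.

If the model reaches error $1/8$ for some $\omega$, its linearization has error at most $1/4$. Then $\phi_\omega$ is within $1/2$ of the span, so $\|\Pi\phi_\omega\|_{L^2}^2\ge3/4$. This can happen for at most $\frac43(M+2)$ values of $\omega$.

*Part 3.* In $U_k$, the start state is 1 and the later state sets are $\{1,\dots,k\}$. An action is a pair $(s',s'')$, and it leads to each member with probability $1/2$.

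We use the following theorem of Goldwasser et al. (2015): every language in $\mathsf P$ has an interactive proof, with completeness $2/3$ and soundness $1/3$, whose verifier uses public coins, logarithmic space and polynomial time. As in Condon (1989), we view the prover as controlling an MDP on the verifier's configurations.

Fix such a verifier and an input length. Choose a polynomially large $k$ exceeding its running time and number of configurations, and number the initial configuration 1. We may assume that each step is deterministic, tosses one coin, or reads one bit from the prover. Halted configurations repeat forever.

Given an input $x$, the *legal* action at a coin toss is the pair of successors. At any other step, the legal actions are the pairs $(s',s')$ with $s'$ a possible successor. Before the last stage, the task $c(x)$ pays 0 for legal actions and $-1$ for the others. At the last stage it pays 1 in accepting configurations and 0 elsewhere.

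An illegal action makes the remaining return nonpositive, while legal play never has a negative return. So $V^*(c(x))$ is the largest acceptance probability over all provers, which is either at least $2/3$ or at most $1/3$. Each entry of $c(x)$ depends on at most one bit of $x$.

A ReLU network of polynomial description length and polylogarithmic depth can be evaluated exactly by Boolean circuits of polynomial size and polylogarithmic depth. Comparing its output on $c(x)$ with $1/2$ would place the language in $\mathsf{NC}/\mathrm{poly}$. $\square$

## E.2 Proof of Proposition 3.5

Take one action, two states at each stage $2,\dots,22$, $P_1=(\frac12,\frac12)$, and $P_h=I$ for $2\le h\le21$. Then $Q_h=\sum_{i\ge h}w_h\cdots w_{i-1}c_i$. The second moment matrix of a practice task is a multiple of the identity. Up to a positive factor, the squared value error $\sum_h\mathbb E(Q_h(z_h;w)-Q_h(z_h;P))^2$ is therefore

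$$\mathcal L(w)=2\sum_{i=1}^{21}\|w_1\cdots w_i-P_1\|^2+\sum_{2\le h\le i\le21}\|w_h\cdots w_i-I\|_F^2 .$$

Initialize at $w=P$, except that $w_{11}$ and $w_{12}$ both swap the two states. The first sum is zero. Exactly 20 products in the second sum contain just one swap, and each contributes 4. So $\mathcal L=80$.

If $w_{11}$ is singular, then so are the 110 products in the second sum that contain it. Each contributes at least 1, so $\mathcal L\ge110$. Projected gradient flow is continuous and does not increase $\mathcal L$. Hence $\det w_{11}<0$ at all times.

The off-diagonal entries of the stochastic matrix $w_{11}$ sum to $1-\det w_{11}>1$, so one of them exceeds $1/2$. Consider the task with $c_{12}=(1,-1)$ and all other rewards zero. Its value error at the corresponding state of stage 11 exceeds 1. $\square$
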